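# FestinaLente: Approximate Forward-Backward Inference in Pairwise Models with Random Vertical Weights, and a Sharp Threshold for Two Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence labeling models combine vertical weights, which score single labels, with horizontal weights, which score pairs of labels. When paired positions may be arbitrarily far apart, the forward-backward algorithm takes exponential time, and even approximate inference is NP-hard. We determine how much randomness in the vertical weights removes this obstacle.

We assume that the horizontal weights are fixed, with total strength at most $B$ at each position, and that the vertical weights are independent across positions. For two labels and vertical noise $\zeta$, the threshold is
$$B\cdot\sup_h \mathbb E\,\mathrm{sech}^2(h+\zeta)=1 .$$
Below it, a new randomized algorithm approximately samples labelings and estimates the partition function in polynomial time. It works on every interaction graph, with high probability over the noise. Above it, for efficiently samplable noise of finite mean, neither task is possible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $K$ labels and Gaussian noise of standard deviation $\sigma$, we locate the threshold within universal constant factors of $\max\{1,\sigma/\sqrt{\ln K}\}$. The running time is linear in $K$. Its exponent depends on $B$ and on the distance from the threshold.

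**Keywords:** forward-backward algorithm, sequence labeling, random-field Ising model, smoothed analysis, computational thresholds

## 1. Introduction

A sequential classifier weighs two kinds of evidence. Vertical evidence says how well a label fits the observations at one position. Horizontal evidence says how well labels fit one another. Training a conditional random field (Lafferty et al., 2001), or reporting its confidence, requires sums over all labelings. If only adjacent labels interact, the forward-backward algorithm computes these sums in $O(TK^2)$ time for $T$ positions and $K$ labels (Rabiner, 1989). If labels at distance $r$ interact, the cost grows as $K^{r+1}$.

Esposito and Radicioni (2009) observed that vertical evidence often settles most labels, leaving few ambiguous ones to the horizontal evidence. Their CarpeDiem algorithm uses this to accelerate Viterbi decoding. They left two extensions open: to the forward-backward computation, and to higher Markov orders. Behind both is a quantitative question. How discriminative must vertical evidence be, compared with horizontal evidence, for inference to become easy?

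We answer this question for models whose horizontal features link two positions, at any distance and with either sign. The Markov order is unrestricted, and a position may interact with all the others. We measure horizontal evidence by its total strength $B$ at a position. We measure vertical evidence by the expected ambiguity $\kappa$ that it leaves. Our algorithm, FestinaLente, performs approximate inference in polynomial time whenever $B$ is a constant and $\kappa B<1$. For two labels, no larger constant can replace 1 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

With two labels the model is the random-field Ising model. There, Helmuth et al. (2023) obtained polynomial-time algorithms for bounded degree and very strong disorder, and asked about moderate disorder. Our result needs no degree bound, and it reaches the least disorder that suffices for a given $B$.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 describes the algorithm and states the theorems, which Section 5 applies to noisy observations. The proofs are in Appendices A, B and C. The contribution is theoretical, and we report no experiments.

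## 2. Preliminaries

A labeling is a vector $y\in[K]^T$, with
$$\mathrm{reward}(y)=\sum_{v}\xi_v(y_v)+\sum_{u<v}S_{uv}(y_u,y_v).$$
The vectors $\xi_v\in\mathbb R^K$ are the *vertical weights*. The matrices $S_{uv}$ are the *horizontal weights*, and we put $S_{vu}(b,a)=S_{uv}(a,b)$. Define
$$Z=\sum_y e^{\mathrm{reward}(y)},\qquad \mu(y)=e^{\mathrm{reward}(y)}/Z.$$
The task is to estimate $\ln Z$ and to sample from $\mu$. Samples also give the marginals that the forward-backward algorithm would return.

**Definition 1** Load. *Let $J_{vv}=0$, and for $u\ne v$ let*
$$J_{uv}=\tfrac14\max_{a,b,c,d}\big|S_{uv}(a,c)-S_{uv}(b,c)-S_{uv}(a,d)+S_{uv}(b,d)\big|.$$
*The model has load at most $B$ if $\sum_uJ_{uv}\le B$ for every $v$.*

For labels $\pm1$ and $S_{uv}=\beta_{uv}y_uy_v$, we have $J_{uv}=|\beta_{uv}|$.

We replace $S_{uv}(a,c)$ by $S_{uv}(a,c)-S_{uv}(a,1)-S_{uv}(1,c)+S_{uv}(1,1)$, and move the difference into the vertical weights. This takes $O(T^2K)$ time and preserves $J$ and $\mu$. From now on,
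$$S_{uv}(1,\cdot)=S_{uv}(\cdot,1)=0,\qquad |S_{uv}|\le4J_{uv}.\tag{1}$$

The horizontal weights are arbitrary but fixed. The vectors $\xi_1,\dots,\xi_T$ are random and independent, and may have different laws. The algorithm sees their realized values. For $z\in\mathbb R^K$, write $p_a(z)=e^{z_a}/\sum_be^{z_b}$.

**Definition 2** Ambiguity. *The ambiguity of the vertical weights, under load $B$, is*
$$\kappa=\max_v\;4\sum_{a<b}\ \sup_{\|z\|_\infty\le4B}\mathbb E\big[p_a(\xi_v+z)\,p_b(\xi_v+z)\big].$$

Thus $\kappa$ is small when two labels rarely compete at a position, whatever fixed bias the context supplies.

Running times count arithmetic operations and evaluations of single weights. For hardness, we assume that an algorithm reads polynomially many digits of each weight. Noise is *efficiently samplable* if these digits can be generated in polynomial time.

## 3. Related Work

For worst-case vertical weights and two labels, $B<1$ gives the classical condition of Dobrushin (1968). Sharp computational thresholds are known in terms of the degree (Weitz, 2006; Sly and Sun, 2014) and the spectrum of the interactions (Eldan et al., 2022; Galanis et al., 2024). These conditions do not improve when the vertical weights become more variable.

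Random weights have been exploited in several ways.

- Gamarnik et al. (2014) approximate the best labeling on bounded-degree graphs with random rewards.
- Helmuth et al. (2023) treat counting and sampling with couplings $\beta$ and maximum degree $\Delta$. For $\beta$ bounded away from zero, Gaussian fields of variance of order $\beta^2\Delta^6$ suffice for their method. They also treat sparse random graphs. Their counting algorithm is deterministic and can certify its accuracy, which ours does not.
- El Alaoui et al. (2023) sample from ferromagnetic models on lattices under a spatial mixing hypothesis, by running Glauber dynamics on growing domains.
- Han (2026) studies Glauber dynamics on bounded-degree graphs, and extends that sampler to graphs of stretched-exponential growth.

For centered Gaussian fields, our threshold is the critical point of the mean-field random-field ferromagnet (Schneider and Pytte, 1977). We show that no arrangement of signs and strengths makes inference hard before that point.

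Several ingredients are borrowed. Expanding influences along self-avoiding paths goes back to Weitz (2006); see also Chen et al. (2020). Averaging over the disorder along such paths appears in Gamarnik et al. (2014). Our Markov chain combines the walk on prefixes of Sinclair and Jerrum (1989) with simulated tempering (Marinari and Parisi, 1992). Its weights are estimated level by level, as in Ge et al. (2018). Conductance bounds with an additive error go back to Lovász and Simonovits (1993). The hardness proof uses mean-field gadgets, as do Galanis et al. (2024).

The new step is to turn the path expansion into a conductance bound for the walk on prefixes. The paths are never enumerated, so no degree bound is needed. The proof also never conditions on labels chosen after seeing the noise. This matters because such labels could cancel the vertical weights.

## 4. The FestinaLente Algorithm

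Let $\mu_t$ and $Z_t$ be the distribution and partition function of the model restricted to its first $t$ positions. Level 0 contains only the empty prefix $\varnothing$, and $Z_0=1$. For $y\in[K]^{t-1}$, define
$$A_t(y)=\sum_a\exp\Big(\xi_t(a)+\sum_{u<t}S_{ut}(y_u,a)\Big).$$
Then $Z_t/Z_{t-1}$ is the mean of $A_t$ under $\mu_{t-1}$.

### 4.1 Algorithm 1 – Main Procedure

The main procedure moves from left to right. It uses its earlier estimates to sample prefixes, and uses those prefixes to obtain the next estimate. The parameters $M$, $s$ and $\gamma$ are set at the end of Appendix A.

```
Ẑ[0] ← 1
for n = 0, ..., T−1:
    draw M prefixes of length n with Algorithm 2 (empty if n = 0)
    Ẑ[n+1] ← Ẑ[n] × (average of A_{n+1} over these prefixes)
return Ẑ[T] and one prefix of length T drawn with Algorithm 2
```

### 4.2 Algorithm 2 – Walk on Prefixes

To draw a prefix of length $n$, we run a Markov chain on all prefixes of length at most $n$. Put $q_t(y)=A_t(y)\hat Z_{t-1}/\hat Z_t$. At a prefix $y$ of length $t$, the chain stays put with probability $1/2$. It attempts each of the following moves with probability $1/6$.

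- **Resample.** Choose $v$ uniformly from $[n]$. If $v\le t$, redraw $y_v$ from its conditional law under $\mu_t$, given the other labels.
- **Extend.** If $t<n$, then with probability $\min\{1,q_{t+1}(y)\}$ append a label drawn from $\mu_{t+1}(\cdot\mid y)$.
- **Retract.** If $t>0$, then with probability $\min\{1,1/q_t(y_{<t})\}$ delete the last label.

Algorithm 2 starts at $\varnothing$, takes $s$ steps, and returns the prefix if its length is $n$. Otherwise it starts again. After $\lceil16T\ln(1/\gamma)\rceil$ failed attempts, it returns an arbitrary prefix of length $n$.

A step costs $O(TK)$. No $K\times K$ table is ever scanned.

### 4.3 Algorithm Properties

Changing one label tilts its neighbors, and each neighbor responds in proportion to its own ambiguity. The change therefore propagates along paths, and paths of length $L$ have expected total weight $O((\kappa B)^L)$. When $\kappa B<1$, only paths of logarithmic length matter. The walk can reproduce their effect at polynomial cost.

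**Theorem 1** *Fix $B>0$ and $0<\rho<1$. Consider any fixed horizontal weights of load at most $B$, and independent vertical weights with $\kappa B\le\rho$. Let $0<\delta<1/2$. With probability at least $1-\delta$ over the vertical weights, the following hold for every $0<\varepsilon<1/2$:*

*(i) the labeling returned by FestinaLente has a law within total variation distance $\varepsilon$ of $\mu$;*

*(ii) $|\ln\hat Z_T-\ln Z|\le\varepsilon$ with probability at least $1-\varepsilon$.*

*The running time is at most*
$$C\,K\,\big(T/(\varepsilon\delta)\big)^{c\,(1+B/(1-\rho))},$$
*where $c$ is universal and $C$ depends only on $B$ and $\rho$.*

For the converse, take labels $\pm1$ and vertical weights $(h_v+\zeta_v)y_v$. Here the $h_v$ are fixed, and the $\zeta_v$ are independent copies of a random variable $\zeta$. Call this a *binary model with noise $\zeta$*, and set
$$\kappa_\zeta=\sup_{h\in\mathbb R}\mathbb E\,\mathrm{sech}^2(h+\zeta).$$

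**Theorem 2** *Let $\zeta$ be efficiently samplable with $\mathbb E|\zeta|<\infty$, and let $B>1/\kappa_\zeta$. There are constants $\Delta$ and $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves either guarantee below on all binary models with noise $\zeta$, load at most $B$ and degree at most $\Delta$:*

*(i) it estimates $\ln Z$ within $cT$, with probability at least $9/10$ over the noise and its own coins;*

*(ii) it samples within total variation distance $1/10$ of $\mu$, with probability at least $9/10$ over the noise.*

## 5. Grounding the Threshold on Noisy Observations

In a binary model, $4p_+p_-$ equals $\mathrm{sech}^2$ of the total field. Hence $\kappa\le\kappa_\zeta$, and the two theorems meet.

**Corollary 1** *For binary models with noise $\zeta$, approximate inference in the sense of Theorem 1 takes polynomial time for every fixed $B<1/\kappa_\zeta$. For every $B>1/\kappa_\zeta$, it is hard under the assumptions of Theorem 2.*

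Without noise, the threshold is Dobrushin's value 1. For Gaussian noise of standard deviation $\sigma$, the identity $\int\mathrm{sech}^2=2$ gives $\kappa_\zeta<\sqrt{2/\pi}/\sigma$. The ratio of the two sides tends to 1 as $\sigma$ grows, so the threshold is asymptotic to $\sigma\sqrt{\pi/2}$. In the setting of Helmuth et al. (2023), variance $(2/\pi)\beta^2\Delta^2$ therefore suffices.

The noise need not be added artificially. Suppose that an unknown binary sequence $y^*$ is observed as $x_v=y_v^*+g_v/\sigma$, where the $g_v$ are independent standard Gaussians. The vertical weights of the posterior are then $(\sigma^2y_v^*+\sigma g_v)y_v$. Corollary 1 thus gives posterior inference for every fixed $y^*$ and every pairwise prior whose load is below the threshold.

For many labels, we determine the threshold up to a constant factor.

**Corollary 2** *Let $K\ge2$ and $\xi_v(a)=h_v(a)+\sigma g_{v,a}$, with fixed $h_v(a)$ and independent standard Gaussians $g_{v,a}$. Put $B^*=\max\{1,\sigma/\sqrt{\ln K}\}$. There are universal constants $c_1,c_2>0$ such that:*

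*(i) if $B\le c_1B^*$, then Theorem 1 applies with $\rho=1/2$;*

*(ii) for fixed $K$, $\sigma$ and $B\ge c_2B^*$, the conclusion of Theorem 2 holds for these models.*

## 6. Conclusions

Discriminative vertical evidence makes approximate inference tractable at every Markov order, provided that the horizontal weights are pairwise and have bounded load. For two labels, the required amount of evidence is given by one explicit quantity. For many labels with Gaussian noise, it is determined up to a constant factor.

The result has limits. The exponent of the running time grows with $B$, so we make no claim of practical speed. The horizontal weights may depend on the observations, but they must be independent of the noise that drives the vertical weights. We leave open the critical case $\kappa_\zeta B=1$, the exact constant for $K>2$, and features involving three or more labels.

## Appendix A. Soundness and Complexity

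Lemma 2 expands the influence of a position into a local term and a remainder. Lemma 3 shows that the remainder is small on average. Lemmas 4 and 5 turn this into a mixing bound, from which Theorem 1 follows.

A *submodel* $\nu$ is specified by a set $W$ of free positions and, for each $u\notin W$, a probability vector $\alpha_u$ on labels. These data do not depend on the vertical weights. Writing $S_{uv}(\alpha,c)=\sum_a\alpha(a)S_{uv}(a,c)$, we set
$$\nu(y)\propto\exp\Big(\sum_{v\in W}\xi_v(y_v)+\sum_{u<v\text{ in }W}S_{uv}(y_u,y_v)+\sum_{u\notin W,\,v\in W}S_{uv}(\alpha_u,y_v)\Big).$$
By (1), $\mu_t$ is the submodel with $W=[t]$ and every $\alpha_u$ concentrated on label 1.

| symbol | description |
|---|---|
| $\nu_w$ | the law of $y_w$ under $\nu$ |
| $\nu^{w,\alpha}$ | the submodel obtained by removing $w$ from $W$ and setting $\alpha_w=\alpha$ |
| $\nu^{w,a}$ | the case of a point mass at $a$, that is, $\nu$ conditioned on $y_w=a$ |
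| $\nu^{w,a,b,\theta}$ | the case $\alpha=\theta\delta_a+(1-\theta)\delta_b$ |
| $f_a$ | the function $f$ with $y_w$ set to $a$ |

We write $\nu(f)$ for the mean of $f$. Let $Y\sim\nu$, and let $Y^v$ be obtained by redrawing $Y_v$ from its conditional law. Define
$$\mathcal E(\nu;f)=\sum_{v\in W}\mathbb E|f(Y)-f(Y^v)|,$$
$$I(\nu,w;f)=4\sum_{a<b}\nu_w(a)\nu_w(b)\,\big|\nu^{w,a}(f_a)-\nu^{w,b}(f_b)\big|.$$

**Lemma 1** *Let $\nu$ be a submodel and $w\in W$.*

*(a) $\nu_w=p(\xi_w+z)$, where $\|z\|_\infty\le4B$ and $z$ does not depend on $\xi_w$.*

*(b) $\nu_w(a)\le e^{4B}\nu(y_w=a\mid y_{W\setminus w})$ for every $a$ and every $y_{W\setminus w}$.*

*(c) $\mathcal E(\nu^{w,\alpha};f)\le e^{8B}\mathcal E(\nu^{w,\alpha'};f)$ for all $\alpha,\alpha'$ and $f$.*

*(d) For every function $f$ of $y_{W\setminus w}$,*
$$|\nu^{w,a}(f)-\nu^{w,b}(f)|\le\sum_{x\in W\setminus w}J_{wx}\int_0^1I(\nu^{w,a,b,\theta},x;f)\,d\theta.$$

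**Proof** For (a), let $e^{z_a}$ be the mean under $\nu^{w,1}$ of
$$\exp\Big(\sum_{u\in W\setminus w}S_{uw}(y_u,a)+\sum_{u\notin W}S_{uw}(\alpha_u,a)\Big).$$
By (1), the exponent lies in $[-4B,4B]$.

For (b) and (c), recall that if the log-ratio of two probability laws has oscillation at most $4B$, then their ratio lies in $[e^{-4B},e^{4B}]$. By Definition 1, this applies to any two conditional laws of $y_w$ given the other labels. Averaging gives (b). It also applies to $\nu^{w,\alpha}$ and $\nu^{w,\alpha'}$, and to their single-position conditional laws. These two factors give (c).

For (d), put $g_x=S_{wx}(a,\cdot)-S_{wx}(b,\cdot)$ and $\nu'=\nu^{w,a,b,\theta}$. Then
$$\frac{d}{d\theta}\nu'(f)=\sum_x\mathrm{Cov}_{\nu'}(f,g_x(y_x)),$$
and the covariance indexed by $x$ equals
$$\sum_{c<d}\nu'_x(c)\nu'_x(d)\,\big(g_x(c)-g_x(d)\big)\big(\nu'(f\mid y_x=c)-\nu'(f\mid y_x=d)\big).$$
Use $|g_x(c)-g_x(d)|\le4J_{wx}$ and integrate over $\theta$. ■

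Define remainders by $R_0(\nu,w)=2$ and
$$R_{\ell+1}(\nu,w)=4\sum_{a<b}\nu_w(a)\nu_w(b)\sum_{x\in W\setminus w}J_{wx}\int_0^1R_\ell(\nu^{w,a,b,\theta},x)\,d\theta.$$

**Lemma 2** *For every $\ell\ge0$ and every $f$ with values in $[0,1]$,*
$$I(\nu,w;f)\le4e^{12B\ell}\,\mathcal E(\nu;f)+R_\ell(\nu,w).$$

**Proof** We use induction on $\ell$. The case $\ell=0$ holds because $I\le2$. For the inductive step, write
$$\nu^{w,a}(f_a)-\nu^{w,b}(f_b)=\nu^{w,b}(f_a-f_b)+\big[\nu^{w,a}(f_a)-\nu^{w,b}(f_a)\big].$$
By Lemma 1(b), the first term contributes at most
$$4\sum_b\nu_w(b)\,\nu^{w,b}\Big(\sum_a\nu_w(a)|f_a-f_b|\Big)\le4e^{4B}\mathcal E(\nu;f)$$
to $I(\nu,w;f)$.

To the bracket we apply Lemma 1(d), the inductive hypothesis, and Lemma 1(c), in that order. Its contribution is at most
$$16Be^{8B+12B\ell}\sum_a\nu_w(a)\,\mathcal E(\nu^{w,a};f_a)+R_{\ell+1}(\nu,w).$$
The sum over $a$ equals the part of $\mathcal E(\nu;f)$ that comes from positions other than $w$. Finally,
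$$4e^{4B}+16Be^{8B+12B\ell}\le4(1+4B)e^{8B+12B\ell}\le4e^{12B(\ell+1)}.\qquad■$$

**Lemma 3** *If $\kappa B\le\rho$, then $\mathbb E R_\ell(\nu,w)\le2\rho^\ell$ for every submodel $\nu$ and $w\in W$.*

**Proof** We use induction on $\ell$. In the definition of $R_{\ell+1}$, the factor $R_\ell(\nu^{w,a,b,\theta},x)$ does not depend on $\xi_w$. Condition on all the other vertical weights. By independence and Lemma 1(a),
$$\mathbb E\big[\nu_w(a)\nu_w(b)\mid(\xi_v)_{v\ne w}\big]\le\sup_{\|z\|_\infty\le4B}\mathbb E\big[p_a(\xi_w+z)p_b(\xi_w+z)\big].$$
The right side is deterministic. Now average over the other weights using the inductive hypothesis, and sum over $x$ and over $a<b$. This gives $\mathbb ER_{\ell+1}\le\kappa B\cdot2\rho^\ell$. ■

We next analyze the walk. For $L\ge0$, put
$$r_{t,L}=e^{4B}\sum_ap_a(\xi_t)\sum_{x<t}J_{tx}\int_0^1R_L(\mu_t^{t,a,1,\theta},x)\,d\theta,\qquad r_L=\sum_{t=1}^Tr_{t,L}.$$
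These numbers are determined by the weights of the model. The remainders in $r_{t,L}$ do not depend on $\xi_t$, so Lemma 3 gives
$$\mathbb Er_L\le2BTe^{4B}\rho^L\le Te^{6B}\rho^L.\tag{2}$$

Fix $1\le n\le T$, and suppose that
$$1/2\le\hat Z_t/Z_t\le2\qquad\text{for all }t\le n.\tag{3}$$
Let $\pi$ be the law that chooses level $t$ with probability $\lambda_t\propto Z_t/\hat Z_t$, and then draws a prefix from $\mu_t$. By (3), $\lambda_t\ge1/(8T)$.

For $y$ of length $t-1$, we have
$$\pi(ya)=\pi(y)\,q_t(y)\,\mu_t(a\mid y).$$
The walk is therefore reversible with respect to $\pi$. Any two values of $A_t$ are within a factor $e^{4B}$ of each other, by Definition 1 and (1). Hence (3) also gives $q_t\le4e^{4B}$.

Let $\mathcal D(f)=\mathbb E|f(X)-f(X')|$, where $X\sim\pi$ and $X'$ is the next state of the walk. Put $\Lambda=192T^2e^{12B(L+1)}$.

**Lemma 4** *Assume (3). If $f$ takes values in $[0,1]$ and $f(\varnothing)=0$, then $\pi(f)\le\Lambda\mathcal D(f)+r_L$.*

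**Proof** Let $D_t$ be the mean of $|f(y)-f(y_{<t})|$ under $\mu_t$. The law of $y_{<t}$ under $\mu_t$ is $\sum_a\mu_t(y_t=a)\,\mu_t^{t,a}$, and $\mu_t^{t,1}=\mu_{t-1}$. Therefore
$$|\mu_t(f)-\mu_{t-1}(f)|\le D_t+\sum_a\mu_t(y_t=a)\,\big|\mu_t^{t,a}(f)-\mu_t^{t,1}(f)\big|,$$
where the last two means are taken on level $t-1$.

Apply Lemma 1(d), Lemma 2 and Lemma 1(c) to each summand. For the remainders, use $\mu_t(y_t=a)\le e^{4B}p_a(\xi_t)$, which is Lemma 1(b) with all other labels equal to 1. We obtain
$$|\mu_t(f)-\mu_{t-1}(f)|\le D_t+4Be^{8B+12BL}\,\mathcal E(\mu_{t-1};f)+r_{t,L}.\tag{4}$$

The resample and retract moves show that
$$\mathcal D(f)\ge\frac1{48T^2}\sum_{t\le n}\mathcal E(\mu_t;f)+\frac{e^{-4B}}{192T}\sum_{t=1}^nD_t.$$
Sum (4) over the levels, starting from $\mu_0(f)=0$. This gives $\mu_t(f)\le\Lambda\mathcal D(f)+r_L$ for every $t\le n$. Averaging with weights $\lambda_t$ completes the proof. ■

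**Lemma 5** *Assume (3). After $s\ge1$ steps from $\varnothing$, the total variation distance between the walk and $\pi$ is at most $\Lambda\sqrt{8T/s}+8Tr_L$.*

**Proof** Let $P$ be the transition operator, and let $\phi_s=P^s\phi_0$ be the density of the walk with respect to $\pi$. Put $U=1/\pi(\varnothing)\le8T$. Then $0\le\phi_s\le U$ and $\|\phi_0\|_{L^2(\pi)}^2=U$.

The walk is lazy and reversible, so the spectrum of $P$ lies in $[0,1]$. On that interval, $x^{2s}(1-x)\le1/(2s+1)$. Cauchy–Schwarz then gives
$$\mathcal D(\phi_s)^2\le2\langle\phi_s,(\mathrm{Id}-P)\phi_s\rangle_\pi\le U/s.$$
Apply Lemma 4 to $f=|\phi_s-\phi_s(\varnothing)|/U$, for which $\mathcal D(f)\le\mathcal D(\phi_s)/U$. Since $\pi(\phi_s)=1$,
$$\tfrac12\pi(|\phi_s-1|)\le\pi(|\phi_s-\phi_s(\varnothing)|)\le\Lambda\sqrt{U/s}+Ur_L.\qquad■$$

**Proof of Theorem 1** Apply Markov's inequality to $\sum_L\rho^{-L/2}r_L$, using (2). With probability at least $1-\delta$,
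$$r_L\le\frac{Te^{6B}\rho^{L/2}}{\delta(1-\sqrt\rho)}\qquad\text{for all }L.\tag{5}$$
Fix vertical weights that satisfy (5), and set
$$M=\big\lceil2e^{8B}T^2\varepsilon^{-2}\ln(4T/\varepsilon)\big\rceil,\qquad\gamma=\frac{\varepsilon}{34T(TM+1)}.$$
Let $L$ be the least integer for which the right side of (5) is at most $\gamma/(16T)$, and let $s=\lceil32T\Lambda^2/\gamma^2\rceil$.

Whenever (3) holds, Lemma 5 puts the walk within distance $\gamma$ of $\pi$. It then ends on level $n$ with probability at least $1/(16T)$. Conditional on doing so, its law is within $16T\gamma$ of $\mu_n$. All attempts fail with probability at most $\gamma$. One call to Algorithm 2 is therefore within distance $17T\gamma$ of $\mu_n$.

There are at most $TM+1$ calls. As long as (3) holds, we can couple them with independent exact samples, with total failure probability at most $\varepsilon/2$.

The variable $A_{n+1}/\mu_n(A_{n+1})$ lies in $[0,e^{4B}]$. By Hoeffding's inequality, $M$ exact samples estimate $Z_{n+1}/Z_n$ with relative error at most $\varepsilon/(2T)$, except with probability $\varepsilon/(2T)$.

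Outside an event of probability $\varepsilon$, induction on $n$ now gives $|\ln\hat Z_n-\ln Z_n|\le n\varepsilon/T$. This maintains (3), because $\varepsilon<\ln2$. The final labeling agrees with an exact sample outside the same event. This proves (i) and (ii).

Finally,
$$L=O\Big(\frac{\ln(T/(\varepsilon\delta))}{1-\rho}\Big)+O_{B,\rho}(1).$$
The algorithm takes $O(T^2Ms\ln(1/\gamma))$ steps, each costing $O(TK)$. This gives the stated running time. ■

## Appendix B. Hardness

We use two published facts.

- There is $c_0>0$ such that estimating the maximum cut of a cubic graph on $k$ vertices within $c_0k$ is NP-hard (Berman and Karpinski, 1999).
- If a sum of independent Bernoulli variables has an integer mean, then that mean is a mode (Darroch, 1964).

**Proof of Theorem 2** We first construct a block of positions with two stable states. We then use these blocks to encode a cut.

*The block.* Define
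$$\Gamma(u)=\mathbb E\ln\big(2\cosh(u+\zeta)\big),\qquad Q(m)=\inf_u\{\Gamma(u)-um\}\quad(-1\le m\le1).$$
The function $Q$ is finite, concave and upper semicontinuous, and hence continuous. At $m=\Gamma'(u)$, we have $Q''(m)=-1/\Gamma''(u)$. Moreover, $\sup\Gamma''=\kappa_\zeta$.

Choose $b$ with $1/\kappa_\zeta<b<B$. Then $Q(m)+bm^2/2$ has positive second derivative somewhere, so its concave envelope contains a line segment joining two points of its graph. Subtracting the slope of this segment yields a number $h$ such that
$$\psi(m)=Q(m)+bm^2/2+hm$$
has at least two maximizers. Let $m_-<m_+$ be the extreme ones, and put
$$\bar m=\frac{m_++m_-}2,\qquad d=\frac{m_+-m_-}2,\qquad\psi^*=\max\psi.$$

Fix $\omega>0$. Choose $\eta>0$ so small that $b+3\eta\le B$, and that $\psi(m)\le\psi^*-12\eta$ whenever $m$ is farther than $\omega$ from $[m_-,m_+]$.

*The instance.* Take a cubic graph with $k$ vertices, edge set $E$ and maximum cut $\mathrm{cut}^*$. Replace each vertex $i$ by a block of $N$ positions, and let $m_i$ be the mean label in that block. Thus $T=kN$. Use the reward
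$$\sum_v\zeta_vy_v+N\sum_i\Big(\frac b2m_i^2+hm_i\Big)-\eta N\sum_{ij\in E}(m_i-\bar m)(m_j-\bar m).$$
Up to a known constant, this is a binary model with noise $\zeta$. Its load is at most $b+3\eta$, and its degree is less than $4N$. Define
$$\Psi(m)=\sum_i\psi(m_i)-\eta\sum_{ij\in E}(m_i-\bar m)(m_j-\bar m).$$
We claim that
$$0\le\max_{[-1,1]^k}\Psi-\big[k\psi^*+\eta d^2(2\,\mathrm{cut}^*-3k/2)\big]\le6\eta\omega k.\tag{6}$$
For the lower bound, assign $m_\pm$ according to a maximum cut.

For the upper bound, let $m_i'$ be the projection of $m_i$ onto $[m_-,m_+]$. Projection changes the edge term by at most $6\eta\sum_i|m_i-m_i'|$. By the choice of $\eta$,
$$\psi(m_i)+6\eta|m_i-m_i'|\le\psi^*+6\eta\omega.$$
The edge term is multilinear, so its maximum over $[m_-,m_+]^k$ occurs at a corner. This proves (6).

*The partition function.* Define $\Gamma_i$ and $Q_i$ like $\Gamma$ and $Q$, using the empirical law of the noise in block $i$. Let $Z_i(m)$ be the sum of $\exp(\sum_v\zeta_vy_v)$ over labelings of that block with mean $m$. For each attainable $m$,
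$$Q_i(m)-\frac{\ln(N+1)}N\le\frac{\ln Z_i(m)}N\le Q_i(m).\tag{7}$$
For $m=\pm1$, equality holds on the right. Otherwise, choose $u$ with $\Gamma_i'(u)=m$, and draw independent labels with fields $\zeta_v+u$. Their mean equals $m$ with probability $Z_i(m)e^{-NQ_i(m)}$. By Darroch's theorem this probability lies in $[1/(N+1),1]$, which proves (7).

The function $\ln(2\cosh)$ is 1-Lipschitz. Hence $\sup|Q_i-Q|$ is at most the Wasserstein-1 distance between the empirical law and the law of $\zeta$. The expectation of this distance tends to zero as $N\to\infty$, because $\mathbb E|\zeta|<\infty$.

Write $Z(m)$ for the total weight of the labelings with block means $m$. By (7) and Markov's inequality, with probability at least $0.99$,
$$\big|N^{-1}\ln Z(m)-\Psi(m)\big|\le o(1)\,k\qquad\text{for all attainable }m.$$
Here and below, $o(1)$ tends to zero as $N\to\infty$, uniformly in the graph.

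There are $(N+1)^k$ attainable vectors $m$, and $\psi$ is uniformly continuous. Two consequences follow. First,
$$N^{-1}\ln Z=\max\Psi\pm o(1)k.$$
Second, a sample from $\mu$ satisfies $\Psi(m)\ge\max\Psi-o(1)k$ with probability at least $0.99$.

*The reduction.* An algorithm with either guarantee therefore estimates $\max\Psi$ within $(c+o(1))k$, with probability greater than $2/3$. By (6), it estimates $\mathrm{cut}^*$ within
$$\frac{6\eta\omega+c+o(1)}{2\eta d^2}\,k.$$
Choose $\omega$ small, then $\eta$ as above, then $c$ small and $N$ large. The error is then less than $c_0k$. All these parameters are constants, and the slack allows us to round them and the values of $\psi$ to rationals. Since the noise is efficiently samplable, $\mathrm{NP}\subseteq\mathrm{BPP}$ follows. ■

## Appendix C. Many Labels

**Proof of Corollary 2** *(i)* We always have $p_a(\xi+z)\le e^{8B}p_a(\xi)$ for $\|z\|_\infty\le4B$. Hence $\kappa\le2e^{16B}$, which settles the case $B\le c_1$ for small $c_1$.

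Now suppose that $B\le c_1\sigma/\sqrt{\ln K}$, and fix a position. Adding a constant to $z$, we may take $z\in[0,8B]^K$. Lowering every coordinate other than $a$ and $b$ to zero only increases $p_ap_b$.

Put $g^*=\max_a|g_a|$, $\tau=16B/\sigma$ and $F=e^{\tau g^*}$. Shifting the two remaining coordinates changes the Gaussian density by a factor of at most $F$. Writing $p_a=p_a(\xi)$, we obtain
$$\kappa\le2\,\mathbb E\Big[\Big(1-\sum_ap_a^2\Big)F\Big].$$
Gaussian integration by parts gives
$$\sum_a\mathbb E[g_ap_aF]=\sigma\,\mathbb E\Big[\Big(1-\sum_ap_a^2\Big)F\Big]+\sum_a\mathbb E[p_a\,\partial_aF].$$
Since $|\partial_aF|\le\tau F$ almost everywhere, it follows that $\kappa\le(2/\sigma)\,\mathbb E[(g^*+\tau)F]$.

For $c_1\le1/16$, we have $\tau\le1/\sqrt{\ln K}$. The tail bound $\Pr(g^*>x)\le2Ke^{-x^2/2}$ then makes the last expectation $O(\sqrt{\ln K})$. Thus $\kappa B=O(c_1)$, which is at most $1/2$ for small $c_1$.

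*(ii)* Split the labels into two groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Let all the fixed weights depend only on the groups. For each group, put $X_\pm=\ln\sum_ae^{\sigma g_a}$, with the sum taken over that group.

Summing out the labels within the groups gives a binary model with the same load and with noise $\zeta=(X_+-X_-)/2$. The two partition functions differ by a known factor. It therefore suffices to prove $\kappa_\zeta=\Omega(1/B^*)$ and apply the reduction of Appendix B.

We use Talagrand's inequality for a function $X$ of independent standard Gaussians (Chatterjee, 2014, Theorem 5.1). For a universal constant $C$,
$$\mathrm{Var}\,X\le C\sum_a\frac{\|\partial_aX\|_2^2}{1+\ln(\|\partial_aX\|_2/\|\partial_aX\|_1)}.$$
For a group of size $j$, symmetry gives $\|\partial_aX\|_1=\sigma/j$ and $\|\partial_aX\|_2^2=\sigma^2q/j$, for some $q\in[1/j,1]$. The resulting bound is $C\sigma^2q/(1+\frac12\ln(qj))$, which increases with $q$. Hence $\mathrm{Var}\,\zeta=O(\sigma^2/\ln K)$.

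By Chebyshev's inequality, some interval of length one contains $\zeta$ with probability $\Omega(1/B^*)$. Choosing $h$ to move that interval to the origin gives $\kappa_\zeta=\Omega(1/B^*)$. ■
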